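# Can a nearly calibrated ensemble be repaired?

Claude

*Autonomous unpublished manuscript*

## The minimax cost of epistemic recalibration in binary classification

**Abstract.** A second-order classifier is epistemically calibrated when its mean prediction is correct conditionally on the whole predicted distribution. Hoarau introduced this criterion and proposed to measure it by binning. We determine how robust the criterion, and binning itself, can be made. Consider a binary classifier within mean 1-Wasserstein distance $\varepsilon$ of an epistemically calibrated one, and charge a repair for its displacement plus its remaining absolute calibration error. For first-order predictors, post-processing has optimal worst-case cost of order $\sqrt\varepsilon$ and needs no labels. For second-order predictors, we prove that the minimax cost with $N$ labels is of order
$$\min\{\varepsilon^{1/3},\ \sqrt\varepsilon+1/\log(2N)\}.$$
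The cube root can therefore be beaten, but only with exponentially many labels. The lower bound covers every procedure, including retraining, and binning attains it. We also obtain the rate, up to universal constants, for every bound $k\ge2$ on the ensemble size and $L\ge2$ on the Lipschitz constant of the calibration function. A similar transition holds for the squared calibration error on bins of a prescribed diameter.

## 1 Introduction

No deployed model is exactly calibrated. Its predictions are rounded, compressed, or computed from an approximate posterior. It is therefore important to know what a calibration criterion says about a model that almost satisfies it, and whether such a model can be repaired by a small change.

Epistemic calibration [1] concerns second-order models, such as ensembles and Bayesian posteriors, which output a distribution over probabilities. Two main results are stated in [1]. An impossibility theorem says that the spread of a calibrated model reveals nothing about the label beyond the mean. A consistency theorem concerns a binned estimator, the EECE, under a Lipschitz assumption and with bin diameters tending to zero. The first result requires exact calibration and the second gives no rate. Recalibration is left aside.

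Distance-based approaches answer these questions for binary first-order predictors. Błasiok, Gopalan, Hu and Nakkiran [2] show that a predictor at distance $\varepsilon$ from calibration has a calibrated post-processing at distance at most $4\sqrt\varepsilon$, and that the square root is necessary. Randomly shifted bins [2] or added noise [3, 4] give displacement and calibration error $O(\sqrt\varepsilon)$ without any labels. This is the work closest to ours. Its constructions use the fact that predictions lie on a line.

Sample complexity results show that distances to calibration can be hard to estimate. Collision arguments give lower bounds in the binary case [5, 6], and the cost is exponential in the number of classes in the multiclass case [7]. These results concern testing and estimation for first-order predictors, rather than the cost of a repair.

Higher-order calibration [8, 9] compares the predicted distribution with the distribution of the true conditional probability. Estimation and recalibration guarantees are available for it. However, it is a different criterion, and requires several labels per input.

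We show that the first-order picture fails for epistemic calibration, and determine what replaces it. All results are worst-case statements for binary labels and the 1-Wasserstein metric.

- We prove an impossibility theorem. With at most $\exp(\varepsilon^{-1/3})$ labels, every procedure pays order $\varepsilon^{1/3}$ on some predictor that is $\varepsilon$-close to epistemic calibration.
- We give matching upper and lower bounds in the distance, sample size, ensemble size and Lipschitz constant, with no logarithmic gap.
- We show that the square-root law returns when the joint law of predictions and labels is known, although the prediction space is infinite-dimensional.
- For unrestricted predictors and bins of small diameter $\delta$, we show that the optimal squared binned error is of order $\min\{1,\varepsilon/\delta^2\}$ until the number of labels is exponential in $1/\delta$. It eventually falls to order $\min\{1,\varepsilon/\delta\}$.

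Section 2 gives the definitions and Section 3 states the results. Section 4 constructs the hard ensembles, and Section 5 discusses the scope of the bounds. All proofs are in Appendix A.

## 2 Epistemic Calibration & Distance

Throughout, $c,C>0$ are universal constants, $\asymp$ denotes equality up to such constants, and logarithms are natural.

### 2.1 Epistemic calibration

Let $\mathcal P$ be the set of probability measures on $[0,1]$. For $\Psi\in\mathcal P$, write $\Delta_\Psi$ for its mean and $q_\Psi$ for its quantile function. The 1-Wasserstein distance satisfies
$$W(\Psi,\Psi')=\int_0^1|q_\Psi-q_{\Psi'}|\ \ge\ |\Delta_\Psi-\Delta_{\Psi'}|.$$

An *instance* consists of a law of $(X,Y)\in\mathcal X\times\{0,1\}$ and a measurable second-order predictor $\Pi:\mathcal X\to\mathcal P$. We take $\mathcal X=[0,1]$, although the upper bounds hold on any input space. Put $\Delta(x)=\Delta_{\Pi(x)}$. An *ensemble with $k$ members* $h_1,\dots,h_k$ predicts the empirical distribution of $h_1(x),\dots,h_k(x)$.

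**Definition 1 (Epistemic calibration [1]).** Let $r(\Psi)=P(Y=1\mid\Pi(X)=\Psi)$. The predictor is *epistemically calibrated* if $r(\Pi(X))=\Delta(X)$ almost surely.

By the bias–variance identity, the True Epistemic Calibration Error of [1] equals
$$\mathrm{TECE}(\Pi)=\mathbb E\big[(r(\Pi(X))-\Delta(X))^2\big].$$
We also use its absolute version, $\mathrm{TECE}_1(\Pi)=\mathbb E|r(\Pi(X))-\Delta(X)|\le\sqrt{\mathrm{TECE}(\Pi)}$.

### 2.2 The cost of a repair

The first quantity below is the second-order analogue of the distance in [2].

**Definition 2 (Distance and cost).** Let
$$\operatorname{dist}(\Pi)=\inf\{\mathbb E\,W(\Pi(X),\Pi'(X)):\Pi'\text{ is epistemically calibrated}\}.$$
The *displacement* and *cost* of replacing $\Pi$ by a predictor $\widetilde\Pi$ are
$$D(\widetilde\Pi)=\mathbb E\,W(\Pi(X),\widetilde\Pi(X)),\qquad \ell(\widetilde\Pi)=D(\widetilde\Pi)+\mathrm{TECE}_1(\widetilde\Pi).$$

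The two terms of the cost are measured in the same unit.

**Property 1.** *Every $\widetilde\Pi$ has an epistemically calibrated post-processing at mean distance $\mathrm{TECE}_1(\widetilde\Pi)$ from it. Hence $\operatorname{dist}(\Pi)=\inf_{\widetilde\Pi}\ell(\widetilde\Pi)$.*

It is convenient to work with $B(\widetilde\Pi)=\mathbb E\big|\mathbb E[Y-\Delta(X)\mid\widetilde\Pi(X)]\big|$. Since $|B-\mathrm{TECE}_1|\le D$, we have
$$\max\{B,D\}\le\ell\le B+2D.\tag{1}$$

## 3 Epistemic Recalibration

Fix $0<\varepsilon\le1$, $N\ge1$, $k\in\{2,3,\dots,\infty\}$ and $L\in[2,\infty]$. Let $\mathcal C(\varepsilon,k,L)$ be the class of instances such that:

- $\operatorname{dist}(\Pi)\le\varepsilon$;
- $\Pi$ is an ensemble with at most $k$ members;
- $r$ is $L$-Lipschitz for $W$ on a set of full measure.

An infinite value of $k$ or $L$ removes the corresponding restriction.

A *procedure* knows these parameters, the predictor $\Pi$ and the law of $X$. From $N$ independent labelled examples and a random seed, it measurably outputs any second-order predictor $\widetilde\Pi$. In particular, it may use the inputs and retrain the model.

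**Definition 3 (Minimax cost).**
$$R(\varepsilon,N,k,L)=\inf_{\text{procedures}}\ \sup_{\mathcal C(\varepsilon,k,L)}\mathbb E\,\ell(\widetilde\Pi).$$

To state the rate, put
$$k_N=\min\{k,\,2+\lfloor\log N\rfloor\},\qquad \eta=\frac{N^{-1/(k_N+2)}}{k_N},$$
$$\Phi=\min\big\{\sqrt{L\varepsilon},\ \sqrt{k\varepsilon},\ \varepsilon^{1/3},\ \sqrt\varepsilon+\eta\big\}.$$

### 3.1 An impossibility theorem

**Theorem 1.** *For all parameters as above, $R(\varepsilon,N,k,L)\ge c\,\Phi$.*

For example, if $k,L\ge\varepsilon^{-1/3}$ and $N\le\exp(\varepsilon^{-1/3})$, then $\Phi\asymp\varepsilon^{1/3}$. A calibrated model exists within distance $\varepsilon$, but in the worst case no procedure achieves even the first-order cost $O(\sqrt\varepsilon)$. Full knowledge of $\Pi$ and unlimited unlabelled data do not help.

### 3.2 Optimal repairs

**Theorem 2.** *For all parameters as above, $R(\varepsilon,N,k,L)\le C\,\Phi$. Up to constants, the term $\sqrt{L\varepsilon}$ is achieved by leaving $\Pi$ unchanged. The terms $\sqrt{k\varepsilon}$ and $\varepsilon^{1/3}$ are achieved by random bins chosen without data. The term $\sqrt\varepsilon+\eta$ is achieved by bins fitted to the pairs $(\Pi(x_i),y_i)$.*

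In particular,
$$R(\varepsilon,N,\infty,\infty)\asymp\min\Big\{\varepsilon^{1/3},\ \sqrt\varepsilon+\frac1{\log(2N)}\Big\}.$$
For unrestricted predictors, the first $\exp(\varepsilon^{-1/3})$ labels improve the minimax cost by at most a constant factor. As $\varepsilon\to0$, the number of labels needed for cost $O(\sqrt\varepsilon)$ is $\exp(\Theta(\varepsilon^{-1/2}))$.

The fitted bins rely on the following observation. Near calibration means that positive and negative residuals can be almost cancelled by a cheap flow in prediction space. Such a flow can be supported on a forest, and a forest can be cut into small pieces as efficiently as a line. This also gives a population bound with no dependence on ensemble size or smoothness.

**Proposition 1.** *For any instance, let $d=\operatorname{dist}(\Pi)$. The infimum of $D(\kappa\circ\Pi)$ over measurable $\kappa:\mathcal P\to\mathcal P$ for which $\kappa\circ\Pi$ is epistemically calibrated is at most $\sqrt{8d}+d\le4\sqrt d$.*

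### 3.3 The binned epistemic calibration error

We now return to the squared error of [1]. For a finite partition $\mathcal I=\{I_m\}$ of the prediction space, let $\pi_m$ be the probability of bin $I_m$ and $\beta_m=\mathbb E[Y-\Delta(X)\mid I_m]$. The part of the TECE visible through these bins is
$$T(\mathcal I)=\sum_m\pi_m\beta_m^2.$$

A *binning rule of mesh $\delta$* has the same information as a procedure. It returns a finite partition of the possible predictions into sets of $W$-diameter at most $\delta$. The bins need not be convex and may depend on the labels. Define
$$T^*=\inf_{\text{rules of mesh }\delta}\ \sup_{\mathcal C(\varepsilon,k,\infty)}\mathbb E\,T(\mathcal I).$$

**Theorem 3.** *Let $0<\delta\le2^{-11}$, $n=\min\{k,\lfloor1/(1024\delta)\rfloor\}$ and $\Lambda=(512n\delta)^{-n}\ge2^n$.*

1. *If $N\le\Lambda/16$, then $T^*\asymp\min\{1,n\varepsilon/\delta\}$.*
2. *If $N\ge\Lambda^{C}(\delta/\varepsilon)^2$, then $T^*\asymp\min\{1,\varepsilon/\delta\}$.*

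For large ensembles, $n\asymp1/\delta$. In the first regime, bins of diameter below $\sqrt\varepsilon$ then show a constant error on some nearly calibrated ensemble, however they are chosen.

These lower bounds transfer to the estimator of [1]. For an ensemble $H$ and bins in $[0,1]^{|H|}$, its value on unlimited evaluation data is
$$\mathrm{EECE}=\sum_m\pi_m\Big|\frac1{|H|}\sum_{h\in H}\big(\mathbb E[Y-h(X)\mid I_m]\big)^2-\mathbb E[EU(X)\mid I_m]\Big|,$$
where $EU(x)$ is the variance of $\Pi(x)$.

**Property 2.** *For rules whose bins have diameter at most $\delta$ in the root-mean-square metric on $[0,1]^{|H|}$, both lower bounds of Theorem 3 hold for this EECE after subtracting $\delta^2$.*

## 4 Hard Ensembles

Each hard prediction has a coarse *address* and $J$ fine *bits*. At every address, one unknown bit is correlated with the label. Erasing that bit is cheap, but erasing all of them is expensive. There are too many addresses to learn which bit matters where.

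### 4.1 Addresses and bits

Fix integers $n\ge2$ and $1\le J\le n/2$, and reals $0<t\le1/(32n)$ and $0<a\le1/4$. Write $\|v\|=\frac1n\sum_i|v_i|$. Let $\mathcal Z$ be a maximal $4t$-separated subset of
$$\{z\in[1/4,3/4]^n:\ z_{i+1}-z_i\ge2t\text{ for all }i<n\}.$$
The latter set has volume $(1/2-2(n-1)t)^n/n!\ge4^{-n}/n!$. It is covered by the balls of radius $4t$ around $\mathcal Z$, each of volume $(8nt)^n/n!$. Therefore
$$|\mathcal Z|\ge(32nt)^{-n}.\tag{2}$$

Put $g=\lfloor n/(2J)\rfloor$. Choose $v_1,\dots,v_J\in\{-1,0,1\}^n$ with disjoint supports, each having $g$ entries $+1$ and $g$ entries $-1$. For $z\in\mathcal Z$ and $\omega\in\{-1,1\}^J$, let $\Psi_{z,\omega}$ be the empirical distribution of the coordinates of
$$z+t\sum_{j=1}^J\omega_jv_j.$$
These coordinates are nondecreasing and lie in $[0,1]$. Their mean is $\bar z=\frac1n\sum_i z_i\in[1/4,3/4]$, whatever $\omega$ is.

On sorted vectors, $W$ is given by $\|\cdot\|$. Changing one bit moves the prediction by $4gt/n\in[t/J,2t/J]$. With $d_H$ the Hamming distance, it follows that
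$$\frac tJd_H(\omega,\omega')\le W(\Psi_{z,\omega},\Psi_{z,\omega'})\le\frac{2t}Jd_H(\omega,\omega'),\qquad W(\Psi_{z,\omega},\Psi_{z',\omega'})\ge2t\quad(z\ne z').\tag{3}$$

### 4.2 Which bit carries the label?

Choose an index $j_z\in\{1,\dots,J\}$ for each address. In the *ideal law*, $(z,\omega)$ is uniform and
$$P(Y=1\mid z,\omega)=\bar z+a\,\omega_{j_z}.\tag{4}$$
Under this law the mean prediction is perfectly calibrated. All the error comes from the shape of the predicted distribution.

**Lemma 1.** *Suppose that $J=1$ or $256Na^2\le(32nt)^{-n}$. For every procedure and every $\xi>0$, there is an instance with predictions $\Psi_{z,\omega}$ such that*
$$\operatorname{dist}(\Pi)\le\frac{2at}J+\xi,\qquad \operatorname{Lip}(r)\le\max\Big\{\frac{2aJ}t,\,1+\frac at\Big\}+\xi,\tag{5}$$
*and on which the output of the procedure satisfies*
$$\mathbb E\Big[B(\widetilde\Pi)+\frac{4a}tD(\widetilde\Pi)\Big]\ge\frac a2-\xi.\tag{6}$$

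The cube root comes from taking $J\asymp n$ and $a\asymp t\asymp1/n$. The distance to calibration is then $O(n^{-3})$, while a repair costs $\Omega(1/n)$.

The case $J=1$ adapts the two-point example of [2]. The factor $J$ reflects the classical difficulty of partitioning $\ell_1^J$ without separating nearby points [10]. The proof uses Assouad's method [11], and handles access to the inputs by a collision argument of the kind used in [5, 6].

## 5 Discussion & Conclusion

For the worst-case repair of a nearly calibrated binary predictor, no procedure improves by more than a constant factor on the better of binning and leaving the model unchanged. The cost grows like the square root of the ensemble size and saturates at $\varepsilon^{1/3}$. Labels can remove this dependence, but exponentially many are needed.

The construction also limits the impossibility theorem of [1]. A small perturbation of a calibrated ensemble can place label information in the shape of its predictions. Removing that information with few labels can require a much larger change than the one that introduced it.

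Our upper bounds assume that $\varepsilon$ is known and that $\Pi(x)$ is observed exactly. The constants are not optimized, and the worst-case bounds imply no ranking of the models tested in [1]. Other metrics and multiclass labels are not treated here.

## Appendix A: Proofs

### A.1 Moving the mean

**Proof of Property 1.** Let $\Psi$ have mean $m$, and let $p\in[0,1]$. If $p<m$, push $\Psi$ forward by $\phi\mapsto p\phi/m$. If $p>m$, use $\phi\mapsto\phi+(1-\phi)(p-m)/(1-m)$. The result has mean $p$. Since all mass moves in one direction, its distance from $\Psi$ is $|p-m|$.

Apply this to $\widetilde\Pi(X)$ with $p=\mathbb E[Y\mid\widetilde\Pi(X)]$. The new predictor is a function of $\widetilde\Pi(X)$ and is calibrated by the tower property. The triangle inequality gives $\operatorname{dist}(\Pi)\le\ell(\widetilde\Pi)$. Conversely, $\ell=D$ for calibrated predictors. ∎

### A.2 The lower bound

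**Proof of Lemma 1.** Draw the indices $j_z$ independently and uniformly.

*Step 1: a calibrated neighbour of the ideal law.* Given $z$, the pair $(\omega_{j_z},Y)$ takes the values $(\pm1,1)$ with probabilities $(\bar z\pm a)/2$, and $(\pm1,0)$ with probabilities $(1-\bar z\mp a)/2$. Obtain $\omega'$ from $\omega$ by flipping coordinate $j_z$:

- with probability $a/(\bar z+a)$ when the pair is $(+1,1)$;
- with probability $a/(1-\bar z+a)$ when the pair is $(-1,0)$.

Each case moves mass $a/2$. Given $z$, the vector $\omega'$ is now uniform and independent of $Y$, so the prediction $\Psi_{z,\omega'}$ is calibrated. By (3), its mean distance from $\Psi_{z,\omega}$ is at most $2at/J$.

Within an address, the function (4) changes by at most $2a$ between predictions at distance at least $t/J$. Between predictions with different addresses and distance $w\ge2t$, it changes by at most $w+2a$. Its Lipschitz constant is thus at most $\max\{2aJ/t,1+a/t\}$.

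*Step 2: a random instance.* Let $X=(z,\omega,u)$ be uniform, where $u\in\{1,\dots,A\}$ and $A$ is large. Embed this finite set in $\mathcal X$ and put $\Pi(X)=\Psi_{z,\omega}$. Independently for each input $x$, draw $(y(x),\omega'(x))$ from the conditional law of $(Y,\omega')$ given $(z,\omega)$ in Step 1. Freeze this table and set $Y=y(X)$. Neither $\Pi$ nor the law of $X$ depends on the indices or the table.

As $A\to\infty$, the resulting law of $(z,\omega,\omega',Y)$ converges in probability to that of Step 1. Both $\operatorname{Lip}(r)$ and the cost of the predictor $x\mapsto\Psi_{z,\omega'(x)}$ are continuous functions of this law on a fixed finite set. By Property 1, (5) holds with probability $1-o(1)$.

*Step 3: a test function.* Let $(X,Y)$ be a fresh example, with $X=(z,\omega,u)$. Let $\Psi_{\hat z,\hat\omega}$ be the hard prediction nearest to $\widetilde\Pi(X)$, with ties broken in a fixed order. For fixed indices, $\chi=\hat\omega_{j_{\hat z}}$ is a sign determined by $\widetilde\Pi(X)$. Averaging also over the instance gives
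$$\mathbb E\Big[B+\frac{4a}tD\Big]\ge\mathbb E S,\qquad S=\chi\,(Y-\bar z)+\frac{4a}tW(\Pi(X),\widetilde\Pi(X)).\tag{7}$$

The $N$ sample inputs and the fresh input are distinct with probability at least $1-(N+1)^2/A$. Given the indices and distinct inputs, their labels are independent with law (4). Since $|S|\le1+4a/t$, we change $\mathbb ES$ by only $o(1)$ if we draw all $N+1$ labels independently from (4). Step 4 uses this model, whose law we denote by $P$.

*Step 4: the relevant bit survives.* Define the events $E_j=\{\hat z\ne z\}\cup\{\hat\omega_j\ne\omega_j\}$. By (3) and the choice of a nearest point,
$$\frac1J\sum_{j=1}^J\mathbf 1_{E_j}\le\frac{W(\Psi_{z,\omega},\Psi_{\hat z,\hat\omega})}t\le\frac2tW(\Pi(X),\widetilde\Pi(X)).\tag{8}$$
Let $F_{z,j}$ be the probability of $E_j$ given the sample, the seed, and that the fresh input has address $z$. This is a function of the sample and seed alone. We claim that, for every $z$,
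$$\mathbb E\Big[F_{z,j_z}-\frac1J\sum_jF_{z,j}\Big]\le\frac14.\tag{9}$$

For $J=1$ the left side is zero. Otherwise, let $P^z$ be the joint law of indices, sample and seed when labels at address $z$ are instead Bernoulli$(\bar z)$. Under $P^z$, the index $j_z$ is uniform and independent of the sample and seed. The variable in (9) therefore has mean zero under $P^z$.

The inequality $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$, together with (2) and the hypothesis, gives
$$\mathrm{KL}(P\|P^z)\le\frac N{|\mathcal Z|}\cdot\frac{16a^2}3\le\frac1{48}.$$
By Pinsker's inequality, the total variation distance is less than $1/8$. The variable in (9) lies in $[-1,1]$, which proves the claim.

Averaging (9) over $z$ and using (8) yields $P(E_{j_z})\le\frac14+\frac2t\mathbb ED$. Outside $E_{j_z}$ we have $\chi=\omega_{j_z}$. Hence
$$\mathbb E[\chi(Y-\bar z)]=a\,\mathbb E[\chi\,\omega_{j_z}]\ge a\big(1-2P(E_{j_z})\big)\ge\frac a2-\frac{4a}t\mathbb ED,$$
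that is, $\mathbb ES\ge a/2$.

It follows that the left side of (7) is at least $a/2-o(1)$. Its integrand is bounded by $1+4a/t$, so instances violating (5) contribute $o(1)$. For large $A$, some instance satisfies both (5) and (6). ∎

**Proof of Theorem 1.** Apply Lemma 1 with $a=t/2$. Suppose that
$$n\le k,\qquad J\le L/2,\qquad t\le\tfrac12\sqrt{J\varepsilon}.$$
Then (5) gives distance at most $\varepsilon/4+\xi$ and Lipschitz constant at most $\max\{J,3/2\}+\xi$. For small $\xi$, the instance belongs to $\mathcal C(\varepsilon,k,L)$. By (1) and (6), $3\,\mathbb E\ell\ge\mathbb E[B+2D]\ge t/4-\xi$. Thus $R\ge t/12$.

First take $n=2$, $J=1$ and $t=\sqrt\varepsilon/64$. This gives $R\ge c\sqrt\varepsilon$ for every $N$.

Next take
$$n=\min\big\{k,\max\{k_N,\lceil\varepsilon^{-1/3}\rceil\}\big\},\quad J=\Big\lfloor\frac{\min\{n,L\}}2\Big\rfloor,\quad t=\min\Big\{\frac{N^{-1/(n+2)}}{32n},\frac{\sqrt{J\varepsilon}}2\Big\}.$$
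The sample size condition of Lemma 1 holds because
$$256Na^2=64Nt^2\le N(32nt)^2\le(32nt)^{-n}.$$

Since $J\ge\frac14\min\{L,k,\varepsilon^{-1/3}\}$, the second term defining $t$ is at least $\frac14\min\{\sqrt{L\varepsilon},\sqrt{k\varepsilon},\varepsilon^{1/3}\}$. If $n=k_N$, the first term is $\eta/32$. Otherwise $k_N<n\le k$, which implies $\log N<n\le2\varepsilon^{-1/3}$. The first term is then at least $\varepsilon^{1/3}/(64e)$. Consequently
$$R\ge c\min\{\sqrt{L\varepsilon},\sqrt{k\varepsilon},\varepsilon^{1/3},\eta\}.$$
Finally, $\Phi$ is at most this minimum plus $\sqrt\varepsilon$. ∎

### A.3 Rounding and cutting

For integers $p,G\ge1$, let $\bar q_i(\Psi)$ be the average of $q_\Psi$ on $((i-1)/p,i/p)$. Draw one uniform $U\in[0,1)$. Define $Q\Psi$ as the empirical distribution of the nondecreasing sequence
$$\lfloor G\bar q_i(\Psi)+U\rfloor/G,\qquad i=1,\dots,p.$$
This applies the random shift of [2] to averaged quantiles. Set $\gamma=1/G$ when only predictions of $p$-member ensembles are considered, and $\gamma=1/G+1/p$ in general.

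**Lemma 2.** *The map $Q$ takes values in a fixed set $V$ of size $M=\binom{p+G}p$, and*
$$W(\Psi,Q\Psi)\le\gamma,\qquad \mathbb E_UW(Q\Psi,Q\Psi')\le W(\Psi,\Psi'),\qquad P_U(Q\Psi\ne Q\Psi')\le pG\,W(\Psi,\Psi').$$

**Proof.** There are $M$ nondecreasing sequences of length $p$ in $\{0,\dots,G\}$. Averaging changes $q_\Psi$ by at most $1/p$ in $L^1$, since its oscillations on the blocks sum to at most one. It changes nothing for a $p$-member ensemble. Rounding adds at most $1/G$.

The identity $\mathbb E|\lfloor x+U\rfloor-\lfloor x'+U\rfloor|=|x-x'|$ gives
$$\mathbb E_UW(Q\Psi,Q\Psi')=\frac1p\sum_i|\bar q_i(\Psi)-\bar q_i(\Psi')|\le W(\Psi,\Psi').$$
Distinct elements of $V$ are at least $1/(pG)$ apart, so Markov's inequality gives the last claim. ∎

The next lemma combines two classical tools: cycle cancellation for flows, and cutting a graph by distance from a root, as in [12].

**Lemma 3.** *Let $(V,W)$ be a finite metric space and $s>0$. For real numbers $f(u,v)$, put*
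$$\sigma=\sum_{u,v}f(u,v)(\mathbf 1_u-\mathbf 1_v),\qquad F=\sum_{u,v}|f(u,v)|\,W(u,v).$$
*There is a random map $\tau:V\to V$ with $W(v,\tau v)\le s$ and $\mathbb EW(v,\tau v)\le s/2$ for every $v$, such that*
$$\mathbb E\sum_{w\in V}|\sigma(\tau^{-1}w)|\le2F/s.$$

**Proof.** Combine opposite flows, so that each unordered pair carries one net flow. Suppose the support contains a cycle. Pushing flow around the cycle preserves $\sigma$, and changes the cost $F$ linearly until some edge flow vanishes. Choose a direction in which the cost does not increase. Some absolute flow decreases in that direction, so we can push until an edge disappears. Repeating this leaves a flow of cost at most $F$ supported on a forest.

Root each tree, and let $h(v)$ be the length of the path from its root to $v$. For a uniform $U'\in[0,1)$, delete the edges whose endpoints have different values of $\lfloor h/s+U'\rfloor$. An edge $uv$ is deleted with probability at most $W(u,v)/s$.

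Let $\tau v$ be the vertex closest to the root in the remaining component of $v$. It is an ancestor of $v$, so $W(v,\tau v)\le h(v)-h(\tau v)$. This is at most $s$ times the fractional part of $h(v)/s+U'$, which proves both distance bounds.

The $\sigma$-mass of a component is its net outflow through deleted edges. Each deleted edge meets two components, which proves the last bound. ∎

For $v\in V$, define
$$\rho(v)=\mathbb E\big[(Y-\Delta(X))\mathbf 1\{Q\Pi(X)=v\}\mid U\big],$$
and let $\hat\rho(v)$ be its empirical version. Among partitions of $V$ into sets $K$ of diameter at most $2s$, choose one minimizing $\sum_K|\hat\rho(K)|$. Let $\widehat\Pi(x)$ be a fixed element of the set containing $Q\Pi(x)$.

**Lemma 4.** *If $\operatorname{dist}(\Pi)\le\varepsilon$, then*
$$D(Q\Pi)\le\gamma,\qquad \mathbb EB(Q\Pi)\le(1+2pG)\varepsilon,\tag{10}$$
$$D(\widehat\Pi)\le\gamma+2s,\qquad \mathbb EB(\widehat\Pi)\le\varepsilon+\frac{2\varepsilon}s+2\sqrt{\frac MN}.\tag{11}$$

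**Proof.** The displacement bounds follow from Lemma 2. Fix $\varepsilon'>\varepsilon$ and a calibrated $\Pi'$, with mean $\Delta'$, such that $\mathbb EW(\Pi,\Pi')\le\varepsilon'$. We omit the argument $X$.

For fixed $U$, calibration gives $\mathbb E[(Y-\Delta')\mathbf 1\{Q\Pi'=v\}]=0$. Hence $\rho=\sigma+\rho_0$, where $\sigma$ is as in Lemma 3 and
$$f(u,v)=\mathbb E\big[(Y-\Delta')\mathbf 1\{Q\Pi=u,\ Q\Pi'=v\}\big],\qquad \rho_0(v)=\mathbb E\big[(\Delta'-\Delta)\mathbf 1\{Q\Pi=v\}\big].$$
Using $|Y-\Delta'|\le1$ and Lemma 2, we obtain
$$\sum_v|\rho_0(v)|\le\varepsilon',\qquad \mathbb E_UF\le\varepsilon',\qquad \mathbb E_U\sum_v|\sigma(v)|\le2P(Q\Pi\ne Q\Pi')\le2pG\varepsilon'.$$
Since $B(Q\Pi)=\sum_v|\rho(v)|$, letting $\varepsilon'\downarrow\varepsilon$ proves (10).

Applying Lemma 3 for each $U$ gives
$$\mathbb EB(\tau Q\Pi)\le\varepsilon'+2\varepsilon'/s.\tag{12}$$
The fibres of $\tau$ have diameter at most $2s$, so they form a candidate in the empirical minimization. Therefore
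$$B(\widehat\Pi)\le B(\tau Q\Pi)+2\sum_v|\hat\rho(v)-\rho(v)|.$$
Given $U$, the expectation of the last sum is at most $\sum_v\sqrt{P(Q\Pi=v\mid U)/N}\le\sqrt{M/N}$. The procedure does not depend on $\Pi'$, so letting $\varepsilon'\downarrow\varepsilon$ proves (11). ∎

### A.4 The upper bounds

**Proof of Theorem 2.** We treat the four terms in turn.

*The term $\sqrt{L\varepsilon}$.* Extend $r$ to an $L$-Lipschitz map $\mathcal P\to[0,1]$, and put $\varphi(\Psi)=r(\Psi)-\Delta_\Psi$. Then $|\varphi|\le1$ and $\varphi$ is $(L+1)$-Lipschitz. With $\Pi'$ as in Lemma 4, we have $\mathbb E[\varphi(\Pi')(Y-\Delta')]=0$, so
$$\begin{aligned}\mathrm{TECE}(\Pi)&=\mathbb E[\varphi(\Pi)(Y-\Delta)]\\&=\mathbb E[(\varphi(\Pi)-\varphi(\Pi'))(Y-\Delta')]+\mathbb E[\varphi(\Pi)(\Delta'-\Delta)]\le(L+2)\varepsilon'.\end{aligned}$$
Thus $\ell(\Pi)\le\sqrt{2L\varepsilon}$.

*The term $\sqrt{k\varepsilon}$.* We may assume $k\varepsilon\le1$, since $\ell\le2$. Let $p\le k$ be the actual ensemble size and $G=\lceil(k\varepsilon)^{-1/2}\rceil$. By (1) and (10), $\mathbb E\ell(Q\Pi)\le7\sqrt{k\varepsilon}$.

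*The term $\varepsilon^{1/3}$.* With $p=G=\lceil\varepsilon^{-1/3}\rceil$, the same inequalities give $\mathbb E\ell(Q\Pi)\le13\varepsilon^{1/3}$.

*The term $\sqrt\varepsilon+\eta$.* With $s=\sqrt\varepsilon$, (1) and (11) give
$$\mathbb E\ell(\widehat\Pi)\le7\sqrt\varepsilon+2\gamma+2\sqrt{M/N}.$$
Put $\theta=N^{1/(k_N+2)}$, so that $\eta=1/(k_N\theta)$.

Suppose $\theta\ge16$. Then $k_N=k$, since otherwise $\theta<e$. Let $p$ be the actual ensemble size and $G=\lfloor k\theta/16\rfloor\ge k$. We have $\gamma\le32\eta$ and
$$M\le\binom{k+G}k\le\Big(\frac{2eG}k\Big)^k\le\Big(\frac{e\theta}8\Big)^k\le\frac{\theta^k}{k^2}=N\eta^2.$$

Suppose instead $\theta<16$. Then $\eta\ge1/(16(2+\log N))$. Take $p=G=1+\lfloor\frac14\log N\rfloor$, so that $\gamma\le2/p$ and $M\le4^p\le4\sqrt N$. Both $\gamma$ and $\sqrt{M/N}$ are at most $C\eta$. ∎

**Proof of Proposition 1.** Take $\varepsilon'>d$ and $s=\sqrt{2\varepsilon'}$. By (1), (12) and the mean displacement bound in Lemma 3,
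$$\mathbb E\ell(\tau Q\Pi)\le\varepsilon'+2\varepsilon'/s+s+2\gamma=\varepsilon'+\sqrt{8\varepsilon'}+2\gamma.$$
Fix a realization of $(Q,\tau)$ satisfying this bound. Property 1 turns it into a calibrated post-processing whose displacement satisfies the same bound. Let $p,G\to\infty$ and $\varepsilon'\downarrow d$. The final inequality uses $d\le1$. ∎

### A.5 Bins of prescribed diameter

**Proof of Theorem 3.** If $\widetilde\Pi$ replaces each bin by one of its elements, then $B(\widetilde\Pi)=\sum_m\pi_m|\beta_m|$. Hence $B^2\le T\le B\le1$.

*Upper bounds.* Take $G=\lceil8/\delta\rceil$, and let $p$ be the smaller of $G$ and the ensemble size. Use $p=G$ for a general predictor. Then $\gamma\le\delta/4$ and $p\le Cn$. The fibres of $Q$ have diameter at most $\delta/2$, and (10) gives $T^*\le Cn\varepsilon/\delta$.

With $s=\delta/4$, the bins defining $\widehat\Pi$ have diameter at most $2\gamma+2s\le\delta$. By (11), their expected error is at most $9\varepsilon/\delta+2\sqrt{M/N}$. If $n=k$, then $M\le(2eG/k)^k\le C^n\Lambda$. Otherwise $n\ge1/(2048\delta)$ and $M\le4^G\le C^n$. Since $\Lambda\ge2^n$, in both cases $M\le\Lambda^C$. Under the hypothesis of part 2, $\sqrt{M/N}\le\varepsilon/\delta$, as required.

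*Lower bounds.* Use the construction of Section 4 with $t=16\delta$ and $a=1/4$. Take $J=\lfloor n/2\rfloor$ for part 1 and $J=1$ for part 2. Lemma 1 applies, because $32nt\le1/2$ and, in part 1, $256Na^2=16N\le\Lambda=(32nt)^{-n}$.

Put $\lambda=\min\{1,J\varepsilon/(9\delta)\}$. Dilute a hard instance by giving it total probability $\lambda$ and placing the remaining mass on a new input, at which all members predict $0$ and the label is $0$. This multiplies the bound on $\operatorname{dist}$ by $\lambda$. The new prediction is at distance at least $1/4$ from every hard prediction, so it shares a bin with none of them. Thus $T$ is also multiplied by $\lambda$.

A binning rule for the diluted instance defines a procedure for the undiluted one. Replace each example by the new example with probability $1-\lambda$, run the rule, and map each prediction to the first hard prediction in its bin. This procedure has $D\le\delta$.

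For small $\xi$, Lemma 1 supplies an undiluted instance with
$$\operatorname{dist}(\Pi)\le\frac{9\delta}J,\qquad \mathbb EB\ge\frac18-\frac1{16}-\xi\ge\frac1{32}.$$
Its diluted version lies in $\mathcal C(\varepsilon,k,\infty)$ and has $\mathbb ET\ge\lambda(\mathbb EB)^2\ge2^{-10}\lambda$. This proves both lower bounds. ∎

**Proof of Property 2.** Let $\zeta(x)=(h(x)-\Delta(x))_{h\in H}$, and let $\|\cdot\|_2$ be the root-mean-square norm. The coordinates of $\zeta$ sum to zero and $EU=\|\zeta\|_2^2$. The expression inside the absolute value in the EECE therefore equals
$$\beta_m^2+\big\|\mathbb E[\zeta\mid I_m]\big\|_2^2-\mathbb E\big[\|\zeta\|_2^2\mid I_m\big].$$
This is $\beta_m^2$ minus the variance of $\zeta$ in the bin. Centring is a contraction, so that variance is at most $\delta^2$. Hence $\mathrm{EECE}\ge\sum_m\pi_m\beta_m^2-\delta^2$.

In the hard instances the members are sorted. On sorted vectors, $W$ is at most the root-mean-square distance. The bins thus induce a binning rule of mesh $\delta$, and the lower bounds just proved apply. ∎
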